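\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Rloc}{\mathcal{R}^{\mathrm{loc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exploration by Projection: A Short Proof of Logarithmic Regret\\
with Adversarial Robustness in Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial monitoring, a learner must keep its loss small while seeing only indirect signals.
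For non-degenerate locally observable games with $k$ actions and at most $m$ signals per action, Tsuchiya, Ito and Honda (2024) showed that one algorithm, based on exploration by optimization (ExO), has $T$-round regret $O(\sum_{a\neq a^*} m^2k^2\log T/\Delta_a)$ in stochastic environments with gaps $\Delta_a$, and $O(k^{3/2}m\sqrt{T\log T})$ in adversarial ones.
Their proof bounds the value of ExO through Sion's minimax theorem and the water transfer operator.
We prove the same theorem, for the same algorithm, with neither tool.
A single projection onto a cone generated by the loss matrix gives an exploration distribution that works for all outcomes at once, and its properties are read off from one first-order condition.
The proof is self-contained, covers corrupted environments, and shows that the projection can replace the ExO step of the algorithm.
\end{abstract}

\section{Introduction}

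\begin{table}[t]
\caption{The main steps of the two proofs. Both analyze the same algorithm.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{3.3cm}p{6.1cm}p{5.3cm}}
\toprule
Step & \citet{tih24} & This paper\\
\midrule
Worst-case outcome & Sion's minimax theorem & No exchange of min and max\\[3pt]
Exploration & Water transfer operator (cited), one for each outcome distribution & One first-order condition (Lemma~\ref{lem:proj})\\[3pt]
Loss estimator & Two chains of inequalities over a tree, for its range and its variance & One pointwise bound (Lemma~\ref{lem:pair})\\[3pt]
Stability & A conjugate, a range condition and a Taylor bound for each part of the regularizer & One estimate of the regularizer's derivative (Lemma~\ref{lem:stab})\\
\bottomrule
\end{tabular}
\end{table}

A partial monitoring (PM) game consists of two known matrices, the losses $\calL\in[0,1]^{k\times d}$ and the signals $\Phi\in\Sigma^{k\times d}$.
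Each row of $\Phi$ contains at most $m$ different symbols.
In round $t=1,\dots,T$ the environment fixes an outcome $x_t\in[d]$, and the learner draws an action $A_t\in[k]$ and sees only $\Phi_{A_tx_t}$.
The regret is
\[
  \Reg_T=\max_{b\in[k]}\E\Big[\sum_{t=1}^T(\calL_{A_tx_t}-\calL_{bx_t})\Big].
\]

In an \emph{adversarial} environment, $x_t$ may depend on the past in any way.
In a \emph{corrupted} environment, a fresh outcome $x_t'$ is drawn from a fixed distribution, and an adversary changes it to $x_t$ before $A_t$ is drawn.
The corruption level is $C=\E\sum_t\|\calL e_{x_t}-\calL e_{x_t'}\|_\infty$, and the environment is \emph{stochastic} if $x_t=x_t'$ always.
In these two cases $a^*$ is the action of least expected loss under $x_t'$, assumed unique as usual, and $\Delta_a=\E[\calL_{ax_t'}-\calL_{a^*x_t'}]$.

\citet{ls20exo} introduced exploration by optimization (ExO) for adversarial environments.
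It takes the distribution $q$ proposed by follow-the-regularized-leader (FTRL), and chooses the sampling distribution and the loss estimator by minimizing a bound on the regret of the round.
\citet{tih23} adapted ExO to handle all three environments with one algorithm.
\citet{tih24} then obtained the stochastic bound
\begin{equation}\label{eq:Rloc}
  \Reg_T=O(\Rloc),\qquad \Rloc=\sum_{a\neq a^*}\frac{m^2k^2\log T}{\Delta_a},
\end{equation}
for locally observable games, together with adversarial and corrupted bounds.
This is their main result (their Theorem~5), and it is the subject of this paper.

The difficulty is to show that the ExO problem has a good solution.
One needs a distribution that explores enough and yet loses little more than $q$, whatever the outcome.
The analyses above use a minimax theorem to let the adversary move first.
They then answer each outcome distribution separately with the water transfer operator of \citet{ls19info}, which moves mass along a tree of actions.
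The later analysis of linear PM by \citet{dec25} constructs the answer differently, but keeps the minimax step.
Appendix~\ref{app:related} discusses further related work.

\paragraph{Contributions of this Paper}
We construct the distribution directly.
Let $v$ minimize $\sum_a(q_av_a-\log v_a)$ over the cone generated by $\pm\ones$ and the columns of $\calL$, and put $u_a=1/v_a$.
The gradient at $v$ is $q-u$.
Testing it against the generators shows that $u$ is a distribution that loses no more than $q$ on any outcome, and testing it against $-v$ shows that $u\ge q/k$.
Since $v$ lies in the cone, $u$ ranks the actions as some outcome distribution does, which is what local observability needs.

We also bound the stability of the hybrid regularizer in one piece, and deduce all three regret bounds from one inequality for the numbers of plays.
Table~\ref{tab:compare} compares the proofs.
No result on PM or online learning is used without proof; the two standard lemmas we need are proved in Appendix~\ref{app:standard}.

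\section{Preliminaries}

This section recalls the structure of PM games and the regret bound of FTRL.

\paragraph{Notation}
We write $\calP_n$ for the probability simplex in $\R^n$, $e_i$ for a standard basis vector, $\ones$ for the all-one vector, and $\ell_a\in\R^d$ for row $a$ of $\calL$.
Inequalities between vectors are coordinatewise.
A vector indexed by a subset of $[k]$ is extended by zeros when needed.

\subsection{Basic Concepts in Partial Monitoring}

The \emph{cell} of action $b$ is $\calC_b=\{\nu\in\calP_d:\ip{\ell_b}{\nu}\le\ip{\ell_a}{\nu}\text{ for all }a\}$.
Let $\Pi$ be the set of actions whose cells have dimension $d-1$.
Actions $a,b\in\Pi$ are \emph{neighbors} if $\calC_a\cap\calC_b$ has dimension $d-2$.
We make the same assumptions as \citet{tih24}.
The rows of $\calL$ are distinct.
The game is \emph{non-degenerate}: every action with a nonempty cell is in $\Pi$.
It is \emph{locally observable}: for all neighbors $a,b$ there is $w_{ab}\colon[k]\times\Sigma\to\R$, vanishing outside $\{a,b\}\times\Sigma$, with
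\begin{equation}\label{eq:local}
  w_{ab}(a,\Phi_{ax})+w_{ab}(b,\Phi_{bx})=\calL_{ax}-\calL_{bx}\qquad\text{for all }x\in[d].
\end{equation}
If $|\Pi|=1$, one known action is always best, so we assume $|\Pi|\ge2$.
Let $\calP_\Pi^+$ be the set of strictly positive distributions on $\Pi$.

\begin{lemma}[cf.\ {\citealp{ls19clean}}]\label{lem:basic}
\textup{(a)} If $b\in\Pi$ and $\nu\in\calP_d\setminus\calC_b$, then $b$ has a neighbor $a$ with $\ip{\ell_a}{\nu}<\ip{\ell_b}{\nu}$.
\textup{(b)} The functions in \eqref{eq:local} can be chosen with $|w_{ab}|\le m-\frac12$.
\end{lemma}

\subsection{Follow the Regularized Leader}

Let $T\ge8$ and $\gamma=\log T\ge2$.
The hybrid regularizer is built from the nonnegative convex function
\[
  \phi(s)=s-1-\log s+\gamma\big(s+(1-s)\log(1-s)\big),
  \qquad
  \phi'(s)=1-\frac1s-\gamma\log(1-s).
\]
Given loss estimates $\hat y_t\in\R^\Pi$ and learning rates $\beta_t\in(0,\infty)^\Pi$, FTRL outputs
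\begin{equation}\label{eq:ftrl}
  q_t=\argmin_{q\in\calP_\Pi^+}\ \sum_{\tau<t}\ip{\hat y_\tau}{q}+\psi_t(q),
  \qquad
  \psi_t(q)=\sum_{b\in\Pi}\beta_{tb}\,\phi(q_b).
\end{equation}
The sum defining $\psi_t$ must run over $\Pi$, because $q$ vanishes elsewhere and $\phi(0)=\infty$.
With $D_\phi(y,s)=\phi(y)-\phi(s)-\phi'(s)(y-s)$, the \emph{stability function} is
\begin{equation}\label{eq:S}
  \calS_s(z)=\sup_{0<y<1}\big\{(s-y)z-D_\phi(y,s)\big\}.
\end{equation}
By the definition of the conjugate, this equals the expression $D_{\phi^*}(\phi'(s)-z,\phi'(s))$ of \citet{tih24}.

\begin{lemma}[cf.\ {\citealp[Chapter 28]{ls20book}}]\label{lem:ftrl}
If $\beta_1\le\dots\le\beta_{T+1}$, then for every $q^\circ\in\calP_\Pi^+$,
\[
  \sum_{t=1}^T\ip{\hat y_t}{q_t-q^\circ}
  \le\psi_{T+1}(q^\circ)+\sum_{t=1}^T\sum_{b\in\Pi}\beta_{tb}\,\calS_{q_{tb}}\Big(\frac{\hat y_{tb}}{\beta_{tb}}\Big).
\]
\end{lemma}

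\section{Exploration by Optimization}

This section states the ExO problem, constructs a feasible point, and bounds the objective at that point.

\subsection{The Optimization Problem}

Fix $q\in\calP_\Pi^+$.
A pair consisting of $p\in\calP_k$ and $G\colon[k]\times\Sigma\to\R^\Pi$ is \emph{feasible} if $p\ge q/2$ and
\begin{equation}\label{eq:unbiased}
  \sum_{a}\big(G(a,\Phi_{ax})_b-G(a,\Phi_{ax})_{b'}\big)=\calL_{bx}-\calL_{b'x}
  \qquad\text{for all }b,b'\in\Pi,\ x\in[d].
\end{equation}
As importance weighting requires, $G(a,\cdot)=0$ when $p_a=0$, and such $a$ are omitted from sums.
ExO minimizes over feasible pairs the objective
\begin{equation}\label{eq:exo}
  \Omega(p,G;q,\beta)=\max_{x\in[d]}\Bigg[(p-q)^\top\calL e_x
  +\sum_{b\in\Pi}\sum_{a}\beta_b\,p_a\,\calS_{q_b}\Big(\frac{G(a,\Phi_{ax})_b}{\beta_b\,p_a}\Big)\Bigg].
\end{equation}

\subsection{Exploration by Projection}

The following lemma takes the place of both the minimax theorem and the water transfer operator.

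\begin{lemma}\label{lem:proj}
For every $q\in\calP_\Pi^+$ there are $u\in\calP_\Pi^+$, $\lambda\in\R$ and $\theta\in[0,\infty)^d$ such that, for all $a\in\Pi$ and $x\in[d]$,
\[
  \textup{(a)}\ \ u_a=\frac1{\lambda+\ip{\ell_a}{\theta}},\qquad
  \textup{(b)}\ \ (u-q)^\top\calL e_x\le0,\qquad
  \textup{(c)}\ \ u_a\ge\frac{q_a}{k}.
\]
\end{lemma}

\begin{proof}
Let $K\subseteq\R^\Pi$ be the convex cone generated by $\ones$, $-\ones$ and the columns $(\calL_{ax})_{a\in\Pi}$.
It is finitely generated, hence closed.
The function $f(v)=\sum_{a\in\Pi}(q_av_a-\log v_a)$ has compact sublevel sets in $(0,\infty)^\Pi$, so it has a minimizer $v$ on $K\cap(0,\infty)^\Pi$.
Put $u_a=1/v_a$.
Then (a) holds because $v\in K$.
Since $\nabla f(v)=q-u$,
\[
  \ip{q-u}{h}\ge0\qquad\text{whenever } v+\eta h\in K\text{ for all small }\eta>0.
\]
Taking $h=\pm\ones$ gives $\sum_au_a=1$.
Taking $h$ to be column $x$ gives (b).
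Taking $h=-v$ gives $\sum_aq_a/u_a\le|\Pi|$, which implies (c).
\end{proof}

\begin{remark}
The vector $v$ is the Bregman projection of $(1/q_a)_a$ onto $K$ for the log-barrier.
For Bernoulli bandits $K=\R^k$, so $u=q$.
In general, (a) says that $u$ is an inverse gap weighting distribution \citep{al99,fr20}, with gaps determined by $q$ through the projection.
\end{remark}

We now mix $u$ with $q$, as \citet{tih24} do with their distribution, and add up the functions $w_{ab}$ along paths, as in \citet{ls20exo}.
From here on,
\[
  B=2k(2m-1).
\]

\begin{lemma}\label{lem:pair}
For every $q\in\calP_\Pi^+$ there is a feasible pair $(p,G)$ such that, for all $x$, $a$, $\sigma$ and $b\in\Pi$,
\[
  (p-q)^\top\calL e_x\le0
  \qquad\text{and}\qquad
  |G(a,\sigma)_b|\le B\min\Big\{\frac1{2k},\frac{p_a}{q_b}\Big\}.
\]
\end{lemma}

\begin{proof}
Take $u$ and $\theta$ from Lemma~\ref{lem:proj} and let $p=(q+u)/2$.
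Then $p\ge q/2$, and Lemma~\ref{lem:proj}(b) gives the first inequality.

The rows $\ell_a$ are distinct, so a small perturbation of $\theta$ into $(0,\infty)^d$ breaks all ties among the numbers $\ip{\ell_a}{\theta}$ and keeps all strict inequalities between them.
Normalize the perturbed vector to get $\nu\in\calP_d$.
By Lemma~\ref{lem:proj}(a), for $a,b\in\Pi$,
\begin{equation}\label{eq:order}
  \ip{\ell_a}{\nu}\le\ip{\ell_b}{\nu}\quad\Longrightarrow\quad u_a\ge u_b.
\end{equation}
Let $r$ be the unique action whose cell contains $\nu$.
For each $b\in\Pi$, repeated use of Lemma~\ref{lem:basic}(a) gives a path of neighbors $b=b_0,b_1,\dots,b_j=r$ along which the loss under $\nu$ strictly decreases.
With the functions of Lemma~\ref{lem:basic}(b), set
\[
  G(a,\sigma)_b=\sum_{i=0}^{j-1}w_{b_ib_{i+1}}(a,\sigma).
\]
Then $\sum_aG(a,\Phi_{ax})_b$ telescopes to $\calL_{bx}-\calL_{rx}$, which gives \eqref{eq:unbiased}.
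If $a$ is off the path, then $G(a,\sigma)_b=0$.
If $a$ is on the path, it meets at most two edges, so $|G(a,\sigma)_b|\le2m-1=B/(2k)$.
In this case we also have $p_a\ge u_a/2\ge u_b/2\ge q_b/(2k)$, by \eqref{eq:order} and Lemma~\ref{lem:proj}(c).
\end{proof}

\subsection{Bounding the Objective}

Let $\alpha(s)=\min\{s,\frac{1-s}{\gamma s}\}$.
This function also drives the learning rates in Section~\ref{sec:local}.

\begin{lemma}\label{lem:stab}
Let $0<s<1$. Then $\alpha(s)\le\min\{s,1-s\}$, and
\[
  \calS_s(z)\le\frac{\rho}{1-\rho}\,\alpha(s)\,|z|\qquad\text{whenever } s|z|\le\rho<1.
\]
\end{lemma}

\begin{proof}
For every $\delta\ge0$ we have
\begin{equation}\label{eq:alpha}
  \alpha(s)\le1-s
  \qquad\text{and}\qquad
  \min\Big\{s+\delta,\frac{1-s+\delta}{\gamma s}\Big\}\le\alpha(s)+\delta.
\end{equation}
Both are clear if $\gamma s\ge1$.
Otherwise $s<\frac12<1-s<\frac{1-s}{\gamma s}$, so $\alpha(s)=s$ and both hold again.

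Since $\phi'$ increases from $-\infty$ to $\infty$ on $(0,1)$, the supremum in \eqref{eq:S} is attained at the point $y$ with $\phi'(s)-\phi'(y)=z$.
Let $\delta=|y-s|$, so that $\calS_s(z)\le\delta|z|$.
Both nonconstant terms of $\phi'$ are increasing, and hence
\[
  |z|=\Big|\frac1y-\frac1s\Big|+\gamma\Big|\log\frac{1-y}{1-s}\Big|
  \ge\max\Big\{\frac{\delta}{s(s+\delta)},\frac{\gamma\delta}{1-s+\delta}\Big\}
  \ge\frac{\delta}{s(\alpha(s)+\delta)},
\]
where the last step is \eqref{eq:alpha}.
Thus $\delta\le\rho(\alpha(s)+\delta)$, that is, $\delta\le\frac{\rho}{1-\rho}\alpha(s)$.
\end{proof}

Suppose that $\beta_b>B$ for all $b$, and take the pair of Lemma~\ref{lem:pair}.
Since $q_b|G(a,\sigma)_b|\le Bp_a$, Lemma~\ref{lem:stab} applies with $\rho=B/\beta_b$.
It bounds the $(a,b)$ summand in \eqref{eq:exo} by $\frac{B}{\beta_b-B}\,\alpha(q_b)\,|G(a,\Phi_{ax})_b|$.
Summing with $|G(a,\sigma)_b|\le B/(2k)$ gives
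\begin{equation}\label{eq:value}
  \Omega(p,G;q,\beta)\le\frac{B^2}{2}\sum_{b\in\Pi}\frac{\alpha(q_b)}{\beta_b-B}.
\end{equation}

\section{Locally Observable Games}\label{sec:local}

This section recalls the algorithm and derives its regret bounds from \eqref{eq:value}.

\subsection{Algorithm}

Let $c=2mk$, and let $\alpha_0=\gamma^{-3/2}+\varepsilon$ for a constant $\varepsilon>0$.
For $b\in\Pi$, the learning rates are
\begin{equation}\label{eq:rate}
  \beta_{tb}=\max\Big\{4mk,\ c\sqrt{\alpha_0+\Lambda_{t-1,b}/\gamma}\Big\},
  \qquad
  \Lambda_{tb}=\sum_{\tau=1}^{t}\alpha(q_{\tau b}).
\end{equation}

\noindent\textbf{Algorithm 1} \citep{tih24}. In each round $t$:
\begin{enumerate}
\item Compute $q_t$ from \eqref{eq:ftrl} and \eqref{eq:rate}.
\item Choose a pair $(p_t,G_t)$, feasible for $q_t$, that minimizes $\Omega(p,G;q_t,\beta_t)$.
\item Draw $A_t\sim p_t$ and set $\hat y_t=G_t(A_t,\Phi_{A_tx_t})/p_{tA_t}$.
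\end{enumerate}
Since $\beta_{tb}\ge4mk=B+2k$, the pair chosen in Step~2 satisfies \eqref{eq:value}.

\subsection{Regret Bounds and Analysis}

\begin{theorem}[{\citealp[Theorem 5]{tih24}}]\label{thm:main}
For every non-degenerate locally observable game and every $T\ge8$, Algorithm~1 satisfies
\[
  \Reg_T=
  \begin{cases}
    O(\Rloc) & \text{in stochastic environments,}\\[2pt]
    O\big(k^{3/2}m\sqrt{T\log T}\big) & \text{in adversarial environments,}\\[2pt]
    O\big(\Rloc+\sqrt{C\Rloc}\big) & \text{in corrupted environments,}
  \end{cases}
\]
where $\Rloc$ is defined in \eqref{eq:Rloc}.
\end{theorem}

The original adversarial bound has the additional terms $k^2m\log T+k^3m$, which are not needed.
The hidden constants depend only on $\kappa=39+\sqrt{\alpha_0}$, and $\kappa\le41$ when $\varepsilon\le1$.
All three bounds come from the next lemma, in which $N_a=\E\sum_tp_{ta}$ is the expected number of plays of $a$.

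\begin{lemma}\label{lem:master}
If $T\ge k$, then in every environment and for every action $a^*$,
\[
  \Reg_T\le\kappa\Big(c\sum_{a\neq a^*}\sqrt{\gamma N_a}+c^2\gamma\Big).
\]
\end{lemma}

\begin{proof}
Let $b^*$ attain the maximum in the definition of $\Reg_T$.
Its cell contains $\frac1T\E\sum_te_{x_t}$, so $b^*\in\Pi$.
Put $q^\circ=(1-|\Pi|/T)e_{b^*}+\ones/T\in\calP_\Pi^+$.
Comparing with $q^\circ$ instead of $b^*$ costs at most $k$ in total, and $\phi(q_b^\circ)\le2\gamma$ because $q_b^\circ\ge1/T$.
By \eqref{eq:unbiased}, given the past and $x_t$, the expectation of $\ip{\hat y_t}{q_t-q^\circ}$ is $(q_t-q^\circ)^\top\calL e_{x_t}$.
Lemma~\ref{lem:ftrl}, \eqref{eq:exo}, \eqref{eq:value} and $B\le2c$ therefore give
\begin{align}
  \Reg_T
  &\le k+\E\sum_{t=1}^T\Big[(p_t-q_t)^\top\calL e_{x_t}+\ip{\hat y_t}{q_t-q^\circ}\Big]\notag\\
  &\le k+\E\Big[\psi_{T+1}(q^\circ)+\sum_{t=1}^T\Omega(p_t,G_t;q_t,\beta_t)\Big]\notag\\
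  &\le k+\E\sum_{b\in\Pi}\Big[2\gamma\beta_{T+1,b}+2c^2\sum_{t=1}^T\frac{\alpha(q_{tb})}{\beta_{tb}-B}\Big].\label{eq:decomp}
\end{align}

Fix $b$.
Since $\beta_{tb}-B\ge2k$, the rounds with $\Lambda_{tb}\le36\gamma$ contribute at most $18\gamma/k$ to the last sum.
In the other rounds, $\Lambda_{tb}\le\Lambda_{t-1,b}+1$ gives
\[
  \beta_{tb}-B\ge c\sqrt{\Lambda_{t-1,b}/\gamma}-2c\ge c\big(\sqrt{\Lambda_{tb}/\gamma}-3\big)\ge\tfrac c2\sqrt{\Lambda_{tb}/\gamma}.
\]
As $\alpha(q_{tb})/\sqrt{\Lambda_{tb}}\le2(\sqrt{\Lambda_{tb}}-\sqrt{\Lambda_{t-1,b}})$, these rounds contribute at most $\frac4c\sqrt{\gamma\Lambda_{Tb}}$.
Also $\beta_{T+1,b}\le c\,(2+\sqrt{\alpha_0}+\sqrt{\Lambda_{Tb}/\gamma})$.
Substituting into \eqref{eq:decomp}, and using $2k\le c$ and Jensen's inequality, we obtain
\[
  \Reg_T\le10c\sum_{b\in\Pi}\sqrt{\gamma\,\E\Lambda_{Tb}}+\kappa c^2\gamma.
\]

Finally, recall that $\alpha(s)\le\min\{s,1-s\}$ and $q_t\le2p_t$.
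Hence $\E\Lambda_{Tb}\le2N_b$ for $b\neq a^*$, and $\E\Lambda_{Tb}\le2\sum_{a\neq a^*}N_a$ for $b=a^*$.
It follows that $\sum_{b\in\Pi}\sqrt{\E\Lambda_{Tb}}\le2\sqrt2\sum_{a\neq a^*}\sqrt{N_a}$, and $20\sqrt2\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<c^2\gamma$, the bound $\Reg_T\le T$ suffices, because then $T\le c\sqrt{\gamma T}$ and $T\le c^2\gamma\le4\Rloc$.
So assume $T\ge c^2\gamma\ge k$ and apply Lemma~\ref{lem:master}.

In an adversarial environment, $\sum_a\sqrt{N_a}\le\sqrt{kT}$ and $c^2\gamma\le c\sqrt{\gamma T}$.
Hence $\Reg_T\le2\kappa c\sqrt{\gamma kT}=4\kappa\,k^{3/2}m\sqrt{T\log T}$.

In a corrupted environment, $\sum_a\Delta_aN_a=\E\sum_t(\calL_{A_tx_t'}-\calL_{a^*x_t'})\le\Reg_T+2C$.
Put $R=4\Rloc=c^2\gamma\sum_{a\neq a^*}1/\Delta_a$.
We may assume $\Reg_T\ge0$.
The Cauchy--Schwarz and AM--GM inequalities give
\[
  \Reg_T\le\kappa\sqrt{R\,(\Reg_T+2C)}+\kappa R
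  \le\tfrac12\Reg_T+\tfrac12\kappa^2R+\kappa\sqrt{2CR}+\kappa R.
\]
Thus $\Reg_T\le(\kappa^2+2\kappa)R+2\kappa\sqrt{2CR}$.
The stochastic bound is the case $C=0$.
\end{proof}

\begin{remark}
The original proof uses $|w_{ab}|\le m/2$, which can fail. For
\[
  \calL=\begin{pmatrix}0&1&0\\1&0&1\end{pmatrix},\qquad
  \Phi=\begin{pmatrix}1&2&2\\1&1&2\end{pmatrix},
\]
we have $m=2$, while \eqref{eq:local} forces $w_{12}(1,1)+w_{12}(2,2)=-3$.
With the constant $m-\frac12$, the floor $4mk$ in \eqref{eq:rate} only just exceeds $B$.
We kept the denominator $\beta_b-B$ in \eqref{eq:value} for this reason, so that the theorem holds with the algorithm's parameters unchanged.
\end{remark}

\section{Concluding Remarks}

We proved the main theorem of \citet{tih24} by exhibiting one good feasible point of the ExO problem.
The analysis uses only that $(p_t,G_t)$ is feasible and satisfies \eqref{eq:value}.
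Theorem~\ref{thm:main} therefore remains true if Step~2 returns the pair of Lemma~\ref{lem:pair}.
The min--max problem over distributions and estimators is then replaced by a smooth convex problem in the $d+1$ variables $(\lambda,\theta)$, which involves neither the regularizer nor the learning rates.
The separate result of \citet{tih24} on globally observable games does not use ExO, and we have not treated it.

\begin{thebibliography}{99}\small

\bibitem[Abe and Long(1999)]{al99}
N.~Abe and P.~M. Long.
Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.

\bibitem[Balagopalan et~al.(2026)]{bqjz26}
K.~Balagopalan, H.~Qin, K.-S. Jun, and C.~Zhang.
Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.

\bibitem[Cover and Thomas(2006)]{ct06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

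\bibitem[Di~Gennaro et~al.(2025)]{dec25}
F.~Di~Gennaro, K.~Eldowa, and N.~Cesa-Bianchi.
Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.

\bibitem[Foster and Rakhlin(2020)]{fr20}
D.~J. Foster and A.~Rakhlin.
Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.

\bibitem[Foster et~al.(2020)]{fgmz20}
D.~J. Foster, C.~Gentile, M.~Mohri, and J.~Zimmert.
Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.

\bibitem[Gaillard et~al.(2014)]{gsv14}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses. \emph{COLT}, 2014.

\bibitem[Ito(2021)]{ito21}
S.~Ito.
Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. \emph{NeurIPS}, 2021.

\bibitem[Lattimore and Szepesv\'ari(2019a)]{ls19clean}
T.~Lattimore and Cs.~Szepesv\'ari.
Cleaning up the neighborhood: A full classification for adversarial partial monitoring. \emph{ALT}, 2019. arXiv:1805.09247.

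\bibitem[Lattimore and Szepesv\'ari(2019b)]{ls19info}
T.~Lattimore and Cs.~Szepesv\'ari.
An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019. arXiv:1902.00470.

\bibitem[Lattimore and Szepesv\'ari(2020a)]{ls20book}
T.~Lattimore and Cs.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lattimore and Szepesv\'ari(2020b)]{ls20exo}
T.~Lattimore and Cs.~Szepesv\'ari.
Exploration by optimisation in partial monitoring. \emph{COLT}, 2020. arXiv:1907.05772.

\bibitem[Lee and Orabona(2025)]{lo25}
W.-C. Lee and F.~Orabona.
A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211, 2025.

\bibitem[Tsuchiya et~al.(2023)]{tih23}
T.~Tsuchiya, S.~Ito, and J.~Honda.
Best-of-both-worlds algorithms for partial monitoring. \emph{ALT}, 2023. arXiv:2207.14550.

\bibitem[Tsuchiya et~al.(2024)]{tih24}
T.~Tsuchiya, S.~Ito, and J.~Honda.
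Exploration by optimization with hybrid regularizers: Logarithmic regret with adversarial robustness in partial monitoring. \emph{ICML}, 2024. arXiv:2402.08321.

\bibitem[Wei and Luo(2018)]{wl18}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.

\bibitem[Zimmert and Seldin(2021)]{zs21}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22, 2021.

\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Inverse gap weighting}
Distributions of the form in Lemma~\ref{lem:proj}(a) go back to \citet{al99} and \citet{fr20}; see \citet{fgmz20} for their connection with the log-barrier.
\citet{bqjz26} showed that inverse gap weighting explores adequately in locally observable games.
Their setting is stochastic and contextual, and their gaps come from an estimate of the outcome distribution.
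In Lemma~\ref{lem:proj} the gaps are instead chosen so that $u$ loses no more than a given $q$ on any outcome.
We know of no earlier use of this choice in the analysis of ExO.
The inequality $\sum_aq_a/u_a\le|\Pi|$ is of the same kind as the optimality condition for log-optimal portfolios \citep[Chapter 16]{ct06}.
The idea of making the sampling probabilities increase along improving paths is due to \citet{ls19info}.

\paragraph{Best-of-both-worlds analyses}
The regularizer $\phi$, with action-wise learning rates, comes from \citet{ito21}.
The last step in the proof of Theorem~\ref{thm:main} is the self-bounding argument of \citet{gsv14}, \citet{wl18} and \citet{zs21}.
For multi-armed bandits, \citet{lo25} shortened the analysis of Tsallis-INF by avoiding conjugates, an aim that Lemma~\ref{lem:stab} shares.

\section{Proofs of the Standard Lemmas}\label{app:standard}

The arguments in this appendix are known \citep{ls19clean,ls20book}.

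\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) In the affine hull of $\calP_d$, the cell $\calC_b$ is a full-dimensional polytope, defined by the inequalities $\mu_x\ge0$ and $\ip{\ell_b-\ell_a}{\mu}\le0$.
Remove redundant inequalities until each remaining one defines a facet.
The point $\nu$ violates a remaining inequality, and it must be of the second type, so $\ip{\ell_a}{\nu}<\ip{\ell_b}{\nu}$.
The corresponding facet is $\calC_a\cap\calC_b$, which thus has dimension $d-2$.
In particular $\calC_a$ is nonempty, so $a\in\Pi$ and $a$ is a neighbor of $b$.

(b) Form a graph with one edge for each $x$, joining the vertices $(a,\Phi_{ax})$ and $(b,\Phi_{bx})$.
It has at most $2m$ vertices.
Label $(a,\sigma)$ with $w_{ab}(a,\sigma)$ and $(b,\sigma)$ with $-w_{ab}(b,\sigma)$.
Condition \eqref{eq:local} prescribes only the differences of labels along edges, and these lie in $[-1,1]$.
The labels in each connected component therefore lie in an interval of length $2m-1$.
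Subtract its midpoint from them, and set $w_{ab}=0$ off the graph.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ftrl}]
Let $F_t$ be the objective in \eqref{eq:ftrl}.
Its minimizer $q_t$ lies in the relative interior of the simplex, so $F_t(q)=F_t(q_t)+\sum_b\beta_{tb}D_\phi(q_b,q_{tb})$ on $\calP_\Pi^+$.
Since $\psi_{t+1}\ge\psi_t$,
\begin{align*}
  F_{t+1}(q_{t+1})
  &\ge F_t(q_t)+\sum_{b\in\Pi}\beta_{tb}D_\phi(q_{t+1,b},q_{tb})+\ip{\hat y_t}{q_{t+1}}\\
  &\ge F_t(q_t)+\ip{\hat y_t}{q_t}-\sum_{b\in\Pi}\beta_{tb}\,\calS_{q_{tb}}(\hat y_{tb}/\beta_{tb}).
\end{align*}
Sum over $t$, and use $F_1(q_1)\ge0$ and $F_{T+1}(q_{T+1})\le F_{T+1}(q^\circ)$.
\end{proof}

\end{document}
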